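# WHAT A PANEL CAN PROMISE: THE RANK LAW OF MULTI-MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When voting over one model's samples stalls, the usual remedy is to add verifiers, judges or other generators. For one model, the value of a shortlist is read from $R^*$, the rank of the correct answer. We determine what the rank laws of several models guarantee about the best system built from them, assuming nothing about how their errors are related. If member $j$ places the truth in its top $s$ with probability $G_j(s)$, the guaranteed top-$L$ accuracy lies between the concave envelope of the $G_j$ and

$$L\sum_{s\ge L}\max_j\Big(\frac{G_j(s)}{s}-\frac{G_j(s+1)}{s+1}\Big).$$

Both ends are attained for every collection of rank laws. In particular, any number of models, none of which outranks a given one, can guarantee at most its mean reciprocal rank $\mathbb E[1/R^*]$. On large answer alphabets this bound is sharp, and it amounts to at most half of the coverage–selection gap and one nat of oracle information. Behind it is an exact packing law, which also shows that the best $n$ members come within $4/(n+1)^2$ of the guaranteed accuracy of any panel. That rate is optimal. The same law prices decorrelation. Even when the joint law of the truth's ranks is known, two models guarantee only what a router attains, and a large jury guarantees exactly the bin-packing constant of its difficulty distribution.

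## 1 INTRODUCTION

A reasoning model sampled many times often produces a correct answer that no voting rule picks out. Anonymous (2027) traced this gap to the rank $R^*$ of the truth in the model's ordering of its own answers. Voting attains $\mathbb P[R^*{=}1]$, the modal ceiling of Bay & Yearick (2026), and $\log_2L$ bits from an oracle raise this to $\mathbb P[R^*\le L]$. A deployed system has other models in place of an oracle. In that study real verifiers almost never beat the vote, and the one that did lost to the stronger generator used alone. Its authors blame correlated errors and suggest consensus across models, but their bounds do not say what a second model is worth.

We ask two questions. *How much of the oracle's price can other models be relied on to pay?* And *how much more can be promised once they are known to fail on different problems?*

Two copies of one model are plainly worth one. Members with different rank laws or different confidence behaviour cannot be copies, however, and each further member constrains how badly the panel can be correlated. Suppose one model always narrows a huge answer space to two candidates, while another is certain on half the problems and knows nothing on the rest. Each is right about half the time. Together they reach $3/4$ under *every* correlation: follow the second when it is certain, and otherwise toss a coin between the first one's candidates. We find exactly how far such gains go. For a model and its peers, the answer adds a middle term to the single-model law:

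$$\underbrace{\mathbb P[R^*{=}1]}_{\text{voting}}\;\le\;\underbrace{\mathbb E[1/R^*]}_{\text{best guarantee from peers}}\;\le\;\underbrace{\mathbb P[R^*{<}\infty]}_{\text{coverage}}.$$

**Contributions.**

1. **A rank law for panels.** We give the smallest and largest guarantees compatible with any given rank laws, in closed form and at every depth (Theorem 2.1). This decides when one member makes the others redundant and yields the reciprocal-rank ceiling (Corollaries 2.2 and 2.3).
2. **An exact value and an optimal rule.** The worst case is always a hidden shortlist shared by all members. For separately measured members, an optimal selector is a positional vote computed by a linear program of polynomial size (Theorem 3.1).
3. **A tight rate in the panel size.** The loss from keeping only the best $n$ members is of order $n^{-2}$ in the worst case, whatever the number of answers (Theorem 4.1).
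4. **The value of decorrelated failures.** With the joint rank law known, we solve the cases of two members and of a large jury (Theorems 5.1 and 5.2).

**Scope.** The results concern what measurements of the truth's rank can *guarantee*. A particular panel may do better, but evidence that it does must come from some other measurement.

## 2 The Panel Rank Law

**Setup.** The truth $a^*$ lies in an alphabet $\mathsf A$ of $N$ answers. Each of $m$ members issues a *report* $(c_j,\sigma_j)$, consisting of a confidence state $c_j$ from a finite set and a ranking $\sigma_j$, which is a bijection $\mathsf A\to[N]$. Write $R_j=\sigma_j(a^*)$.

For a sampled generator, $c_j$ is the sorted count profile and $\sigma_j$ is the count order, with ties and unsampled answers ordered at random. On a large alphabet, a rank of order $N$ then plays the role of $R^*=\infty$. For a scoring verifier, $c_j$ is the sorted score vector. A judge's table of responses to all possible shortlists has this form too: $c_j$ is the table up to renaming of answers, and $\sigma_j$ supplies the names.

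A *separate audit* gives the law $\mu_j(c,r)=\mathbb P[c_j{=}c,R_j{=}r]$ for each $j$. Reordering positions within each state, we assume without loss of generality that $\mu_j(c,r)$ is non-increasing in $r$. For a generator that is rank-calibrated in the sense of Anonymous (2027), the sampled answers are already in this order. The member's *frontier* is $G_j(s)=\mathbb P[R_j\le s]$. It is concave, with $G_j(0)=0$ and $G_j(s)=1$ for $s\ge N$.

A *world* is any joint law of $a^*$ and the reports that agrees with the audit. A *selector* of depth $L\in[N]$ is any randomized map from the reports to a set of at most $L$ answers. Depth one is ordinary selection, and depth $2^B$ is selection with $B$ oracle bits. The *guarantee* is

$$W(L)=\sup_{\text{selectors}}\ \inf_{\text{worlds}}\ \mathbb P[a^*\text{ is selected}].$$

Two kinds of member are extremal. A *bare* member has only one confidence state. A *list* member announces an integer $c_j=s$, given which $R_j$ is uniform on $[s]$. Every frontier belongs to a member of each kind.

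**Theorem 2.1** (Panel rank law). *Let $\hat G$ be the least concave majorant of $\max_jG_j$ on $\{0,\dots,N\}$. Under separate audits,*

$$\hat G(L)\;\le\;W(L)\;\le\;U(L):=L\sum_{s\ge L}\max_j\Big(\frac{G_j(s)}{s}-\frac{G_j(s+1)}{s+1}\Big).$$

*A single world holds every selector to $U(L)$ at all depths simultaneously. For every choice of frontiers, $W=\hat G$ when all members are bare, and $W=U$ when all are list members.*

The proof (Appendix B) builds a world in which each problem has a hidden set of answers and the truth is uniform on that set, given everything the panel reports. No further processing of the reports helps there. If that world is drawn independently for each problem, training on other problems does not help either.

Since $\hat G(1)=\max_jG_j(1)$, members that only rank or choose never guarantee more accuracy than the best of them. Any gain requires confidence information. It also requires frontiers of different *shapes*, as measured by the chord intercepts

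$$F_j(s)=(s+1)G_j(s)-sG_j(s+1).$$

**Corollary 2.2** (When one member is enough). *Every panel with frontiers $G_1,\dots,G_m$ has $W=G_1$ if and only if $F_1(s)\ge F_j(s)$ for all $j$ and $s$. In particular, members with the same rank law guarantee nothing beyond one of them, however their confidence states differ.*

With $N=2$ the most accurate member always satisfies the condition, so the gain in §1 has no binary counterpart.

Now fix a reference model with rank $R^*$ and frontier $G$. Call a member a *peer* if $G_j\le G$ at every depth.

**Corollary 2.3** (The reciprocal-rank ceiling). *For every panel of peers, of any size,*

$$W(L)\le\mathbb E\min(1,L/R^*),\qquad\text{and so}\qquad W(1)\le\mathbb E[1/R^*].$$

*In the world of Theorem 2.1, the truth's rank $R'$ in any ordering computed from the reports satisfies $\mathbb E\ln R'\ge\mathbb E\ln R^*-1$. Conversely, for every $G$ there is a panel of peers with*

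$$W(L)\ge\mathbb E\min(1,L/R^*)-\tfrac LN\ln\tfrac NL\qquad\text{for all }L\in[N].$$

Peers can therefore be relied on for at most one nat of the price. A covered problem that the vote gets wrong contributes at most $1/2$ to $\mathbb E[1/R^*]$, and an uncovered one contributes a vanishing amount as $N\to\infty$. So on large alphabets peers guarantee at most half of the coverage–selection gap.

**The size of the effect.** Take the point estimates in Table 1 of Anonymous (2027) as exact and assume rank calibration. Llama-3-8B on MATH has voting accuracy $0.445$ and coverage $0.984$, and no panel of its peers guarantees $0.60$. On GSM8K, no combination of Qwen2.5-3B and Qwen2.5-7B guarantees more than $0.937$, against $0.925$ for the larger model alone. Appendix E gives the arithmetic.

## 3 The guarantee is a packing number

We now allow richer audits. Partition the panel into *blocks*. For a block $b$, write $c_b$, $\sigma_b(a)$ and $R_b$ for the vectors of its members' entries, and suppose the joint law $\mu_b$ of $(c_b,R_b)$ is known. Singleton blocks give the separate audit. A single block gives the *joint audit*, which determines all error correlations and co-failure rates of every order.

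A *matching* for $b$ is a nonempty set $T\subseteq[N]^b$ whose elements differ pairwise in every coordinate. These are the sets of rank vectors that distinct answers to one problem can have. A law $\nu$ on $[N]$ *fits* $b$ if there is a random pair $(c,T)$, with $T$ a matching, such that

$$|T|\sim\nu\qquad\text{and}\qquad(c,\ \text{a uniform element of }T)\sim\mu_b.$$

Put $\mathrm{cost}_L(\nu)=\mathbb E_{S\sim\nu}\min(1,L/S)$. Call real scores $f_b(c,r)$ *admissible* if

$$\sum_b\ \max_{c,\ |T|=s}\ \sum_{r\in T}f_b(c,r)\;\le\;\min(s,L)\qquad\text{for }s=1,\dots,N,\tag{1}$$

where $T$ ranges over matchings for $b$.

**Theorem 3.1** (Packing law). *For every partition into blocks,*

$$W(L)=\min_{\nu\text{ fits every block}}\mathrm{cost}_L(\nu)=\max_{f\text{ admissible}}\sum_b\mathbb E f_b(c_b,R_b).$$

*For a maximizing $f$, there is a selector that includes each answer $a$ with probability $\big(\sum_bf_b(c_b,\sigma_b(a))\big)_+$, and it attains $W(L)$.*

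A world is a distribution on at least $N\cdot(N!)^m$ points. The theorem says that the blocks interact only through one distribution on $[N]$, the size of the hidden shortlist.

Under separate audits, the inner maximum in (1) is the largest sum of $s$ scores within a state. The optimal scores then solve a linear program of size polynomial in $N$ and the total number of confidence states. The resulting rule is a vote: each member awards points by position and confidence, and an answer's total is its chance of selection.

## 4 Why more members add little

**Theorem 4.1** (Small panels suffice). *For every audit, depth $L$ and $n\ge1$, some set of at most $n$ blocks guarantees at least*

$$W(L)-\frac{4L}{(n+1)^2}.$$

*Conversely, for every $n$ there is a separately audited panel in which every set of at most $n$ members falls short of $W(1)$ by at least $1/(4(n+1)^2)$.*

Neither $m$ nor $N$ appears. For single-answer accuracy, $\Theta(\varepsilon^{-1/2})$ members are sufficient, and sometimes necessary, to come within $\varepsilon$ of the whole panel.

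## 5 What decorrelated failures buy

Theorem 2.1 lets the adversary choose how the members' failures are correlated. The joint audit removes that freedom. What remains free is the alignment of the members' *wrong* answers.

**Theorem 5.1** (Two members guarantee only routing). *Under a joint audit of two members, with $c=(c_1,c_2)$,*

$$W(L)=\max_{w}\ \mathbb E\min\{1,\ w_1(c,R_1)+w_2(c,R_2)\},$$

*the maximum being over $w_1,w_2\ge0$ with $\sum_r\big(w_1(c,r)+w_2(c,r)\big)\le L$ for every $c$. In particular,*

$$W(1)=\mathbb E\max_{j,r}\mathbb P[R_j=r\mid c].$$

The last expression is the accuracy of a router, which picks one member and one position from the confidence states and never compares the two rankings. This holds even when $R_1$ and $R_2$ are independent.

Anonymous (2027) found that their reasoning verifier largely acts as a noisy function of its own answer distribution. To that extent generate-then-verify is a two-member panel, and no rank measurement can promise that it will beat routing.

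With three or more members, agreement can carry information. Consider the usual model of a correlated jury. Members are bare, each problem has a hidden type $z$ from a finite set, and given $z$ the ranks are i.i.d. from a non-increasing law $\pi_z$. The joint audit is the resulting law of $(R_1,\dots,R_m)$. Let $p=\pi_z(1)$ be the problem's success probability.

Call a nonempty multiset $B$ of values of $p$ a *bin* if its sum is at most one, and write $B(v)$ for the multiplicity of $v$. Define

$$\mathrm{Pack}_L=\min\Big\{\sum_Bu(B)\min(|B|,L):\ u\ge0,\ \ \sum_Bu(B)B(v)=\mathbb P[p=v]\ \text{ for all }v\Big\}.$$

For $L=1$ this is the bin-packing program of Gilmore & Gomory (1961). Its value is the number of unit bins needed per item when item sizes are distributed as $p$.

**Theorem 5.2** (The jury theorem for open answers). *For every $m$, $W(L)\le\mathrm{Pack}_L$. Moreover $W(L)\to\mathrm{Pack}_L$ as $m\to\infty$.*

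One juror has accuracy $\mathbb Ep$, the volume per item. The guaranteed gain of an infinite jury is therefore exactly the space wasted by an optimal packing. It is zero, for example, whenever the law of $p$ is symmetric about $1/2$.

For constant $p$ the failures are fully independent, and

$$W(1)\longrightarrow\frac1{\lfloor1/p\rfloor}.$$

Condorcet's theorem is the top step of this staircase. Below it, independence buys little. Any number of independent members of accuracy $1/3$ guarantee exactly $1/3$, even when they disclose their full rankings. At $p=0.4$ the limit is $1/2$, attained by choosing uniformly among the answers with more than a third of the first places.

## 6 Related work

**The phenomenon.** The single-model rank law and its price in bits are due to Anonymous (2027). Kohli (2026) finds that a nine-judge panel does not meaningfully beat its best member, and summarizes its dependence by error correlations. Gui et al. (2026) observe that correctness statistics do not determine plurality accuracy. The correlated-jury limit $\mathbb P[p>1/2]$ bounds plurality from below (Boland, 1989; Ladha, 1992; Bay & Yearick, 2026). Theorem 5.2 gives the exact guarantee over all rules, at every depth.

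**Aggregation under unknown correlation.** The criterion is that of de Oliveira et al. (2021), the closest earlier work. They prove that one source suffices with two states and two actions, and that in general the number of sources needed has a bound depending on the decision problem. For rank audits we obtain closed forms with any number of answers, and an approximation rate independent of that number. Guo et al. (2026) compute a robust benchmark for calibrated forecasts by linear programming. Balsubramani & Freund (2015) allow the aggregator to use unlabelled joint predictions, which our audits omit. Additive dual certificates also characterize the merging of dependent p-values (Vovk et al., 2022).

**Classical machinery.** Slicing a distribution into uniform layers is an old device (Dubois & Prade, 1983; Neal, 2003) and underlies the layered entropy of Li (2025). The extremality of bare and list members extends that of the binary symmetric and erasure channels at a given error rate (Richardson & Urbanke, 2008). The envelope $\hat G$ is the join in the majorization lattice (Cicalese & Vaccaro, 2002). The scores used for Theorem 5.2 are the dual feasible functions of bin packing (Lueker, 1983).

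## 7 Discussion

**What to measure and build.** Before combining models, compute $U(1)$ from their rank histograms. If it barely exceeds the best member's accuracy, any substantial gain must come from their joint behaviour, and failure correlations may not reveal it. Two members that each list ten candidates can have the same joint audit whether they share all ten or only the truth. In the first case they are worth $1/10$ together, and in the second they are always right. The overlap of their lists separates the two cases and needs no labels.

**Limitations.** We assume one correct answer per problem and exactly known audits, and we report no new experiments. Each $G_j$ must be the frontier of everything read from member $j$, so a bound computed from counts does not cover a selector that also reads traces. The worst-case worlds agree with the audits, but we do not claim that real models realize them.

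## 8 Conclusion

The rank laws of a panel's members bound, sharply, what can be promised about any system built from them. Peers can guarantee at most the mean reciprocal rank, and a few members already guarantee nearly what the whole panel does. Knowing how failures are correlated gives a packing number. To promise more than that, one has to examine the wrong answers.

## A Three lemmas

Since $1/k=\sum_{s\ge k}1/(s(s+1))$ and $\min(1,L/S)=L/\max(L,S)$,

$$\mathrm{cost}_L(\nu)=L\sum_{s\ge L}\frac{\mathbb P_\nu[S\le s]}{s(s+1)}.\tag{2}$$

**Lemma A.1** (Hidden shortlist). *If $\nu$ fits every block, there is a world in which, for every $L$, every selector of depth $L$ succeeds with probability at most $\mathrm{cost}_L(\nu)$.*

*Proof.* Draw $S\sim\nu$ and a uniform set $H\subseteq\mathsf A$ of size $S$. For each block, draw its fitting pair $(c_b,T_b)$ conditioned on $|T_b|=S$, and a bijection $\beta_b:H\to T_b$.

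For $j\in b$ and $a\in H$, let $\sigma_j(a)$ be the $j$-th coordinate of $\beta_b(a)$. This is injective on $H$ because $T_b$ is a matching. Extend it at random to a bijection $\mathsf A\to[N]$. Finally, draw $a^*$ uniformly from $H$.

Given $(c_b,T_b)$, the vector $R_b=\beta_b(a^*)$ is uniform on $T_b$, so the audit holds. Given $H$ and all reports, $a^*$ is uniform on $H$. A set of at most $L$ answers computed from the reports therefore contains it with conditional probability at most $\min(1,L/S)$. □

**Lemma A.2** (Thinning). *If $\nu$ fits a block, so does every stochastically smaller law $\nu'$ on $[N]$.*

*Proof.* Couple $S'\sim\nu'$ with the fitting pair $(c,T)$ so that $S'\le|T|$. Let $T'$ be a uniform subset of $T$ of size $S'$. Then $T'$ is a matching, and given $(c,T,S')$ a uniform element of $T'$ is a uniform element of $T$. □

**Lemma A.3** (Systematic sampling; Madow, 1949). *If $x\in[0,1]^{\mathsf A}$ and $\sum_ax(a)\le L$, some random set of at most $L$ answers contains each $a$ with probability $x(a)$.*

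*Proof.* Lay half-open intervals of lengths $x(a)$ end to end in $[0,L)$. Select those that meet $V+\mathbb Z$, with $V$ uniform on $[0,1)$. □

## B Proofs for the panel rank law

### B.1 Theorem 2.1

**Slicing.** Set $\mu_j(c,N+1)=0$ and $\pi_j(r)=\sum_c\mu_j(c,r)$. Give the pair $(c,T=[s])$ probability

$$s\big(\mu_j(c,s)-\mu_j(c,s+1)\big)\ge0.$$

The probability that the state is $c$ and a uniform element of $T$ is $r$ equals

$$\sum_{s\ge r}\big(\mu_j(c,s)-\mu_j(c,s+1)\big)=\mu_j(c,r).$$

So the probabilities sum to one, and $\nu_j(s)=s(\pi_j(s)-\pi_j(s+1))$ fits member $j$. This law depends only on the member's rank law. Summation by parts gives its distribution function,

$$G_j(s)-s\pi_j(s+1)=F_j(s).$$

The same calculation shows that a list member has frontier $G_j$ exactly when its announced size has law $\nu_j$.

**The upper bound.** Let $\nu$ have distribution function $\max_jF_j$. It is stochastically smaller than each $\nu_j$, so it fits every member by Lemma A.2. Since

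$$\frac{F_j(s)}{s(s+1)}=\frac{G_j(s)}s-\frac{G_j(s+1)}{s+1},$$

equation (2) gives $\mathrm{cost}_L(\nu)=U(L)$. Lemma A.1 supplies one world for all depths. For a single member the sum telescopes:

$$\mathrm{cost}_L(\nu_j)=G_j(L).\tag{3}$$

**The lower bound.** The concave majorant has the form $\hat G(L)=\lambda G_i(s)+(1-\lambda)G_j(t)$ for some members $i,j$, integers $s,t\in\{0,\dots,N\}$ and $\lambda\in[0,1]$ with $\lambda s+(1-\lambda)t=L$. Apply Lemma A.3 to

$$x(a)=\lambda\mathbf 1\{\sigma_i(a)\le s\}+(1-\lambda)\mathbf 1\{\sigma_j(a)\le t\}.$$

In every world this selector succeeds with probability $\mathbb Ex(a^*)=\hat G(L)$.

**List members attain $U$.** Follow a member announcing the smallest size $S=\min_jc_j$, and select $\min(L,S)$ of its top $S$ answers uniformly at random. The truth is among those $S$ answers almost surely, so the success probability is $\mathbb E\min(1,L/S)$. In every world $\mathbb P[S\le s]\ge\max_jF_j(s)$. By (2), the success probability is at least $U(L)$.

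**Bare members attain $\hat G$.** The increments $\hat\pi$ of $\hat G$ form a non-increasing probability vector, and $G_j\le\hat G$ says that $\hat\pi$ majorizes $\pi_j$. A vector majorized by $\hat\pi$ is a convex combination of permutations of $\hat\pi$ (Marshall et al., 2011, Chapter 2). Slice $\hat\pi$ to get a random set $T$ with size law $\hat\nu$, and apply to $T$ an independent permutation drawn from that combination. A uniform element of the result has law $\pi_j$. So $\hat\nu$ fits every bare member, and Lemma A.1 with (3) gives $W(L)\le\hat G(L)$. □

### B.2 Corollary 2.2

By (2) and (3),

$$U(L)-G_1(L)=L\sum_{s\ge L}\frac{\max_jF_j(s)-F_1(s)}{s(s+1)}.$$

If the condition holds, then $G_1\le W\le U=G_1$. If it fails, list members with these frontiers have $W(1)=U(1)>G_1(1)$. □

### B.3 Corollary 2.3

For peers, $F_j\le G_j\le G$. Applying (2) to the law of $R^*$ gives $U(L)\le\mathbb E\min(1,L/R^*)$.

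Let $V$ be uniform on $(0,1)$ and independent of $R^*$. In the world of Theorem 2.1,

$$\mathbb P[R'\le L]\le\mathbb E\min(1,L/R^*)=\mathbb P\big[\lceil VR^*\rceil\le L\big]\qquad\text{for every }L.$$

Hence $\mathbb E\ln R'\ge\mathbb E\ln(VR^*)=\mathbb E\ln R^*-1$.

For the converse, concavity gives $G(s)\ge s/N$. So for $1\le s<N$ there is $g_s\in[0,1]$ with $g_s+(1-g_s)s/N=G(s)$. Let member $s$ be the list member that announces size $s$ with probability $g_s$ and size $N$ otherwise. Its frontier is linear on $[0,s]$ and on $[s,N]$, and agrees with $G$ at $0$, $s$ and $N$. It is therefore a peer.

This panel has $W=U$ and $\max_jF_j(s)\ge g_s\ge G(s)-s/N$. By (2), its shortfall from $\mathbb E\min(1,L/R^*)$ is at most

$$\frac LN\sum_{s=L}^{N-1}\frac1{s+1}\le\frac LN\ln\frac NL.\qquad\square$$

## C Proofs for the packing law

### C.1 Theorem 3.1

Lemma A.1 shows that $W(L)$ is at most the minimum.

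Next let $f$ be admissible, fix the reports, and put $y(a)=\sum_bf_b(c_b,\sigma_b(a))$. For any nonempty set $D$ of answers, $\sigma_b(D)$ is a matching of size $|D|$. By (1),

$$\sum_{a\in D}y(a)\le\min(|D|,L).$$

Singletons give $y\le1$, and $D=\{y>0\}$ gives $\sum_ay(a)_+\le L$. Lemma A.3 provides a selector with inclusion probabilities $y_+$. In every world it succeeds with probability at least $\mathbb Ey(a^*)=\sum_b\mathbb Ef_b(c_b,R_b)$. So $W(L)$ is at least the maximum.

It remains to show that the minimum equals the maximum. Write $n_s=\nu(s)/s$, and let $u_b(c,T)$ be the probability of the fitting pair $(c,T)$ divided by $|T|$. The minimum is the value of the linear program

$$\min_{n,u\ge0}\ \sum_sn_s\min(s,L)\quad\text{subject to}\quad\sum_{T\ni r}u_b(c,T)=\mu_b(c,r),\qquad n_s-\sum_{c,\,|T|=s}u_b(c,T)=0.$$

The constraints force $\sum_ssn_s=1$, and singleton matchings give a feasible point. With multipliers $f_b(c,r)$ and $h_b(s)$, the dual maximizes $\sum_b\mathbb Ef_b$ subject to

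$$\sum_{r\in T}f_b(c,r)\le h_b(|T|),\qquad\sum_bh_b(s)\le\min(s,L).$$

Eliminating $h$ gives (1), and strong duality gives the equality.

For the size of the program under separate audits, note that the $s$ largest entries of a vector $v$ sum to at most $h$ exactly when $s\tau+\sum_r(v_r-\tau)_+\le h$ for some real $\tau$. This needs $O(N)$ linear constraints for each member, state and $s$. □

### C.2 Theorem 4.1

**The upper bound on the loss.** Put $\varepsilon=4L/(n+1)^2$ and $\phi(s)=\min(1,L/s)$. Group the sizes $s\in[N]$ by the value of $\lceil\phi(s)/\varepsilon\rceil$. Sizes $s\le(n+1)/2$ give at most $\lfloor(n+1)/2\rfloor$ values. Larger sizes have $0<\phi(s)/\varepsilon<(n+1)/2$ and give at most $\lceil(n+1)/2\rceil$ values. So there are $d\le n+1$ groups.

Let $\Gamma$ contain the smallest size in each group. Then $1\in\Gamma$, and rounding a size down to its group's representative raises $\phi$ by at most $\varepsilon$.

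Laws on $\Gamma$ form a simplex of dimension $d-1$. Within it, let $K_b$ be the convex set of laws fitting block $b$, and let $K_0$ be the convex set of laws with cost below $W(L)$. By Lemma A.1 these sets have no common point.

Helly's theorem states that a finite family of convex sets in $\mathbb R^{d-1}$ with no common point has a subfamily of at most $d$ sets with no common point. The point mass at $1$ lies in every $K_b$, so that subfamily includes $K_0$. Hence there is a set $J$ of at most $n$ blocks, which we may take nonempty, such that every law on $\Gamma$ fitting all of $J$ costs at least $W(L)$.

Let $W_J(L)$ be the guarantee of $J$. By Theorem 3.1, some $\nu$ fits $J$ with cost $W_J(L)$. Round it down to $\Gamma$. The result still fits $J$ by Lemma A.2 and costs at most $W_J(L)+\varepsilon$. Therefore $W(L)\le W_J(L)+\varepsilon$.

**The example.** Take $N=2n+1$ and $2n$ list members. Member $i$ announces size $i$ with probability $i/(2n)$ and size $N$ otherwise. By Theorem 2.1, every subpanel has $W=U$.

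The full panel has $\max_jF_j(s)=s/(2n)$ for $s\le2n$. A subpanel omitting member $i$ has $\max_jF_j(i)\le(i-1)/(2n)$. At least $n$ members are omitted, so by (2) the loss is at least

$$\frac1{2n}\sum_{i=n+1}^{2n}\frac1{i(i+1)}=\frac1{2(n+1)(2n+1)}\ge\frac1{4(n+1)^2}.\qquad\square$$

## D Proofs for joint audits

### D.1 Theorem 5.1

Rank pairs are the edges of a complete bipartite graph, and matchings are matchings in that graph. For any allowed $w$, the score $\min\{1,w_1(c,r_1)+w_2(c,r_2)\}$ sums to at most $\min(|T|,L)$ over a matching $T$. So it is admissible.

Conversely, let $f$ be admissible and fix $c$. Then $f\le1$. Also $f(c,\cdot)_+$ sums to at most $L$ over every matching, because a nonempty subset of a matching is a matching.

Egerváry's theorem (Schrijver, 2003, Chapter 17) says that, for nonnegative edge weights in a bipartite graph, the maximum weight of a matching equals the minimum total of nonnegative vertex weights whose sum on each edge is at least that edge's weight. It gives an allowed $w$ with $f\le\min\{1,w_1+w_2\}$. Theorem 3.1 now yields the first formula.

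For $L=1$ we always have $w_1+w_2\le1$, so the objective is linear. It is maximized, for each $c$, by putting all the weight on one pair $(j,r)$. □

### D.2 Theorem 5.2

Since $\pi_z$ is non-increasing, $p\ge1/N$. Bins therefore have at most $N$ items, and the program defining $\mathrm{Pack}_L$ is finite.

**The upper bound.** Let $u$ be optimal. Draw a bin $B$ with probability $|B|u(B)$; the constraints make these probabilities sum to one. Give each item $i$, of size $p_i$, a type $z_i$ drawn from the law of $z$ given $p=p_i$.

The $|B|\times N$ matrix with entries $\pi_{z_i}(r)$ has row sums one and column sums at most $\sum_ip_i\le1$. It can be completed by extra rows to a doubly stochastic matrix. By the Birkhoff–von Neumann theorem, such a matrix is a mixture of permutation matrices. So there is a random injection $\iota:B\to[N]$ with $\iota(i)\sim\pi_{z_i}$ for each item.

Draw $\iota_1,\dots,\iota_m$ independently from this law, given the bin and its types, and set

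$$T=\{(\iota_1(i),\dots,\iota_m(i)):i\in B\}.$$

This is a matching of size $|B|$. A uniform item has size $v$ with probability $\sum_Bu(B)B(v)=\mathbb P[p=v]$, so its type has the law of $z$. Given its type, its $m$ ranks are i.i.d. from $\pi_z$. Thus the law of $|B|$ fits the audit. Its cost is $\sum_Bu(B)\min(|B|,L)=\mathrm{Pack}_L$, and Lemma A.1 applies.

**The limit.** By linear programming duality there is a function $g$ on the values of $p$ with

$$\mathbb Eg(p)=\mathrm{Pack}_L,\qquad\sum_vB(v)g(v)\le\min(|B|,L)\quad\text{for every bin }B.$$

Nonempty sub-multisets of bins are bins, so we may replace $g$ by $g_+$. Then $0\le g\le1$.

Choose $\delta\in(0,1/2)$ so small that the intervals $I_v=[(1-\delta)v,(1+\delta)v]$ are disjoint, and every multiset of values with sum at most $1/(1-\delta)$ has sum at most one. This is possible because only finitely many multisets have sum below two.

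Let $q(a)$ be the fraction of members ranking $a$ first. Put $x(a)=g(v)$ if $q(a)\in I_v$, and $x(a)=0$ if there is no such $v$. Since $\sum_aq(a)=1$, the values assigned to answers sum to at most $1/(1-\delta)$. If there are any, they form a bin, so $\sum_ax(a)\le L$.

Lemma A.3 gives a selector with success probability $\mathbb Ex(a^*)$. The audit fixes the law of $q(a^*)$ as that of $\mathrm{Bin}(m,p)/m$. By Hoeffding's inequality, in every world,

$$\mathbb Ex(a^*)\ \ge\ \mathrm{Pack}_L-2\exp(-2m\delta^2p_{\min}^2),$$

where $p_{\min}$ is the smallest value of $p$. Let $m\to\infty$. □

## E The numbers in Section 2

**MATH.** For Llama-3-8B the reported values of $G(1),G(2),G(4)$ are $0.445,0.531,0.656$. Hence

$$\mathbb E[1/R^*]\le0.445+\frac{0.086}2+\frac{0.125}3+\frac{0.344}5<0.60.$$

**GSM8K.** The reported values are $0.925,0.967,0.976$ for the 7B model and $0.908,0.954,0.967$ for the 3B model. We use $F(1)=2G(1)-G(2)$, $F(2)=G(2)-2\pi(3)$ and $F(3)=G(4)-4\pi(4)$, together with $\pi(3)\ge\pi(4)\ge0$ and the monotonicity of $F$.

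| $s$ | $F_{\rm 7B}(s)$ at least | $F_{\rm 3B}(s)$ at most | total weight in (2) |
|---|---|---|---|
| 1 | 0.883 | 0.862 | 1/2 |
| 2 | 0.949 | 0.941 | 1/6 |
| 3 | 0.958 | 0.967 | 1/12 |
| $\ge4$ | 0.958 | 1 | 1/4 |

By the identity in Appendix B.2, $U(1)\le0.925+0.009/12+0.042/4<0.937$.
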